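# Multiple Depot Ring Star Problem: The Size of Linear Transformations to the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Multiple Depot Ring-Star Problem (MDRSP) asks for cycles, each through exactly one depot, and an assignment of the remaining customers, at minimum total cost. We ask how many cities are needed to rewrite it as a Traveling Salesman Problem (TSP). We consider linear transformations valid for arbitrary costs, *i.e.*, representations of the MDRSP polytope as an affine image of a face of a TSP polytope. For $u$ customers and $n$ depots, we construct one with $O(u\sqrt{u+n})$ cities. Conversely, for fixed $\varepsilon>0$ and sufficiently large $n\le u$, we prove that $\Omega(u\,n^{1/2-\varepsilon}/\sqrt{\log u})$ cities are necessary. This holds even if every customer must be visited and $2^u$ TSP instances may be used. For $n=\Theta(u)$, the optimal exponent is therefore exactly $3/2$. Finally, for routing costs that satisfy the triangle inequality, we give a nonlinear reduction to instances of almost linear size. Combined with a recently announced subexponential TSP algorithm, it solves this case in randomized time subexponential in $u$.

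## 1 Introduction

The Multiple Depot Ring-Star Problem (MDRSP) models networks in which some customers lie on cycles through depots, and each of the others is linked to a visited customer or a depot. Sundar and Rathinam [15] study its polytope and develop a branch-and-cut algorithm. Their analysis extends those of the ring-star problem [10] and the multiple depot TSP (MDTSP) [4]. Their formulation uses *path elimination constraints* to make every route end at the depot where it started. Their rounding heuristic first fixes the assignments, and then transforms the remaining MDTSP so that a TSP code can be applied. It is natural to ask how large the TSP would have to be if the whole problem were transformed.

Transformations to the TSP have a long history. Authors in [3] give one of linear size for several salesmen at a single depot, and authors in [11] do so for the generalized TSP. A transformation of linear size for the MDTSP appears in [12], under the triangle inequality.

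The polyhedral counterpart of a transformation is an affine map from a face of a TSP polytope. Such maps are the standard way to transfer lower bounds on extended formulations [7,16], and authors in [5] show that every 0–1 polytope arises in this way. Generic constructions spend a gadget on each variable, which means $\Omega(u^2)$ cities for an MDRSP with $u$ customers. In the other direction, with $n\le u$ depots, comparing dimensions or numbers of vertices shows only that $\Omega(u)$ cities are needed. We know of no earlier superlinear lower bound.

The number of cities also matters for exact algorithms. Dynamic programming over subsets solves the MDRSP in time $2^u$ times a polynomial, whereas recent preprints give subexponential algorithms for Hamiltonicity [9] and the TSP [17,18]. Their savings are lost under a transformation that is far from linear in size.

In this article, we show that $O(u\sqrt{u+n})$ cities suffice for a linear transformation (Prop. 1). Our main result is that $\Omega(u\,n^{1/2-\varepsilon}/\sqrt{\log u})$ cities are necessary for sufficiently large $n\le u$ (Prop. 2). The proof contrasts two facts. Path elimination creates a face with many well separated vertices, of which no subspace of small dimension contains a large share. The locally optimal tours of a TSP, on the other hand, always lie in a few subspaces of small dimension. We conclude with a nonlinear reduction that carries the subexponential algorithms over to the MDRSP under the triangle inequality (Prop. 3).

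## 2 Problem Description

Let $T$ be a set of $u$ customers, $D=\{r_1,\dots,r_n\}$ a set of depots, and $V=T\cup D$. A *ring* is a cycle through exactly one depot and at least one customer. A ring with one customer uses the same edge twice. A *solution* consists of rings with no customer in common, and an assignment of every non-visited customer to a visited customer or a depot. As in the formulation of [15], a depot may lie on several rings.

In the incidence vector $(\mathbf x,\mathbf y)$ of a solution, $x_e$ counts the uses of edge $e$, and $y_{ij}=1$ when $i$ is assigned to $j$. Visited customers and depots are assigned to themselves. The cost is $\sum c_ex_e+\sum d_{ij}y_{ij}$, where $c,d\ge0$. Let $P$ be the convex hull of the incidence vectors. Its face $Q$, on which every customer is visited, is the MDTSP polytope.

A *tour* is a directed Hamiltonian cycle. Let $\mathcal A_M$ be the convex hull of the incidence vectors of the tours on $M$ cities. A *linear transformation* of a polytope $R$ with $M$ cities is a face $\mathcal B$ of $\mathcal A_M$ and an affine map $\phi$ such that

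$$\phi(\mathcal B)=R. \tag{1}$$

To optimize over $R$, one pulls the objective back through $\phi$ and adds a large multiple of a penalty that defines $\mathcal B$. The definition thus allows forbidden arcs, forced arcs and large penalties. More generally, a *linear transformation with $t$ instances* consists of pairs $(\mathcal B_1,\phi_1),\dots,(\mathcal B_t,\phi_t)$ such that

$$\operatorname{conv}\big(\phi_1(\mathcal B_1)\cup\dots\cup\phi_t(\mathcal B_t)\big)=R. \tag{2}$$

By taking preimages, a transformation of $R$ restricts to a transformation of any face of $R$.

Using the symmetric TSP instead changes the number of cities by at most a factor of three. Indeed, the symmetric polytope is a linear image of $\mathcal A_M$, and $\mathcal A_M$ is isomorphic to a face of the symmetric polytope on $3M$ cities. All logarithms are to base two.

## 3 Mathematical Formulation

This section formulates the MDRSP as a TSP. We first state a gadget lemma in which arcs cost nothing and only cities are counted.

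A *stage* is a digraph with a source that has no entering arcs and a sink that has no leaving arcs. Its other nodes are *internal*. Let $\Phi$ be a Boolean formula in conjunctive normal form, and let each internal node be labeled with a variable of $\Phi$. A *configuration* is a satisfying assignment of $\Phi$ together with a source–sink path in each stage. The internal nodes of this path must be exactly the nodes of the stage whose labels are true. We write $|\Phi|$ for the total number of variables, clauses and literal occurrences.

**Lemma 1** *Given $\Phi$ and disjoint stages with $s$ nodes in total, one can construct in polynomial time a digraph with $O(|\Phi|+s)$ nodes that contains the stages and has the following property. The restrictions of its tours to the stage arcs are exactly the path systems of the configurations.*

The proof adapts the textbook reduction from satisfiability to Hamiltonicity [14] and is given in the Appendix.

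**Proposition 1** *The polytope $P$ has a linear transformation with $O(u\sqrt{u+n})$ cities, which can be constructed in polynomial time.*

*Proof* Give each customer $i$ a record of $O(\log(u+n))$ bits. It contains a bit $z_i$ indicating that $i$ is visited, vertices $f(i),p(i)\in V$, a depot $h(i)$, and a position $g(i)\in\{1,\dots,u\}$. We impose three conditions:

1. If $z_i=0$, then $f(i)$ is a depot or a visited customer.
2. If $z_i=1$, then either $f(i)=h(i)$, or $j=f(i)$ is a visited customer with $p(j)=i$, $h(j)=h(i)$ and $g(j)>g(i)$.
3. If $z_i=1$, then either $p(i)=h(i)$, or $j=p(i)$ is a visited customer with $f(j)=i$.

Under these conditions, $f$ and $p$ are the successor and predecessor maps of disjoint paths of visited customers. Both ends of a path are joined to the same depot. Assigning each non-visited $i$ to $f(i)$ gives a solution, and every solution arises in this way.

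A circuit with $O(u\log^3(u+n))$ gates can check the conditions. It makes three copies of the record of $i$, each carrying the name $i$, with keys $i$, $f(i)$ and $p(i)$. It sorts the copies by key with Batcher's network [2], placing copies of the first kind first among equal keys. One pass then delivers each record to the copies that refer to it, and all remaining checks are local.

For each customer $i$, consider the two binary words $(z_i,f(i))$ and $(z_i,p(i))$. Split each word into two halves, each with $b=O(\sqrt{u+n})$ possible values. A decoder with $O(b)$ gates computes the indicators of these values. Introducing a variable for each gate gives a formula $\Phi$ that expresses conditions 1–3, with $|\Phi|=O(u\sqrt{u+n})$.

For each word, build a stage with $b$ left nodes and $b$ right nodes, labeled with the indicators of the first and second half respectively. Include all arcs from the source to the left nodes, from left to right nodes, and from the right nodes to the sink. A configuration uses exactly one left–right arc of this stage, and that arc identifies the word. Lemma 1 gives a digraph with $O(u\sqrt{u+n})$ nodes. Its tours span a face $\mathcal B$.

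It remains to define $\phi$. The arc identifying $(z_i,f(i))=(1,j)$ contributes one to $x_{ij}$ and to $y_{ii}$. The arc identifying $(z_i,f(i))=(0,j)$ contributes one to $y_{ij}$. The arc identifying $(z_i,p(i))=(1,r)$ with $r\in D$ contributes one to $x_{ri}$. Arcs for invalid words and all other arcs contribute nothing, and the depot assignment variables are constant. Each tour is mapped to the solution it encodes, so $\phi(\mathcal B)=P$. □

## 4 Polyhedral Analysis

We now prove the lower bound. Fix an integer $\ell\ge4$ and define

$$N=\Big\lfloor\frac{u}{2\ell+2}\Big\rfloor,\qquad k=\min\{n,N\},\qquad \theta=k^{1/\ell},\qquad s_0=N/\theta^3. \tag{3}$$

Throughout this section, $k$ is sufficiently large in terms of $\ell$, and $a_1,a_2,\dots$ are positive constants that depend only on $\ell$. Note that $s_0\ge N^{1/4}$.

### 4.1 A face with well separated vertices

Take disjoint layers $W_0,\dots,W_\ell$ of $N$ nodes each. Give each $v\in W_0$ a *home* $\gamma(v)\in\{r_1,\dots,r_k\}$. An *inner link* is a pair in $W_{h-1}\times W_h$ for some $h$, and a *closing link* is a pair in $W_\ell\times\{r_1,\dots,r_k\}$.

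A *routing* consists of $N$ disjoint paths of inner links from $W_0$ to $W_\ell$, together with one closing link for each path. This link joins the last node of the path to the home of its first node. For a set $G$ of links, let $F(G,\gamma)$ be the convex hull of the incidence vectors of the routings contained in $G$.

**Lemma 2** *The polytope $F(G,\gamma)$ is affinely isomorphic to a face of $Q$.*

*Proof* Replace each node $v$ by two customers $v^-,v^+$ joined by a *forced* edge. Use any remaining customers to subdivide one forced edge into a path of forced edges. Allow in addition the following edges:

- $v^+w^-$ for each inner link $(v,w)\in G$,
- $w^+r$ for each closing link $(w,r)\in G$,
- $\gamma(v)v^-$ for each $v\in W_0$.

Set $x_e=1$ on the forced edges and $x_e=0$ on all edges not mentioned. This defines a face of $Q$. In a solution on this face, each $v^-$ has one edge to the previous layer or to its home. Each $v^+$ has one edge to the next layer or to a depot. Hence every ring crosses the layers once. Since a ring contains only one depot, these solutions are exactly the routings in $G$. □

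**Lemma 3** *There exist $G$, $\gamma$ and a family $\mathcal X$ of routings in $G$ such that*

1. *$|\mathcal X|\ge(a_1k^{1-2/\ell})^N$,*
2. *distinct members of $\mathcal X$ have distinct sets of closing links, and*
3. *$|X\setminus X'|>s_0$ for every $X\in\mathcal X$ and every other routing $X'$ in $G$.*

*Proof* Choose the homes uniformly at random. Put each inner link in $G$ with probability $\theta/N$ and each closing link with probability $\theta^{-2}$. All choices are independent.

Fix one of the $(N!)^\ell$ systems $Y$ of $N$ disjoint paths, and let $X$ be its routing. For every value of $\gamma$, the event $X\subseteq G$ has probability $(\theta/N)^{\ell N}\theta^{-2N}$. We condition on this event. The homes remain independent and uniform, and given the homes, the links outside $X$ keep their distribution.

*Nearby routings.* Let $Y'$ be another path system, with routing $X'$. Call a path of $Y$ *broken* if it is not a path of $Y'$. Call $w\in W_\ell$ *moved* if its paths in $Y$ and $Y'$ have different first nodes. If a broken path loses exactly one inner link, its two parts lie on different paths of $Y'$, so its last node is moved.

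For $X'\subseteq G$, each moved node must satisfy one of two alternatives. Either its two first nodes have the same home, or a specified closing link outside $X$ belongs to $G$. The pairs of first nodes are the arcs of a permutation without fixed points. Any $j$ of them contain a forest with at least $j/2$ edges, so the corresponding homes all agree with probability at most $k^{-j/2}\le\theta^{-2j}$. Summing over the choices of alternatives, the closing links of $X'$ lie in $G$ with probability at most $(2\theta^{-2})^{j'}$, where $j'$ is the number of moved nodes.

Suppose that $Y'$ breaks exactly $s\le s_0$ paths. It is determined by the lost inner links and a new head for the tail of each. There are at most $s$ choices for each head, and each new link lies in $G$ with probability $\theta/N$. In the expected count, each lost inner link therefore contributes a factor $s\theta/N\le\theta^{-2}$. A broken path either loses two inner links or has a moved last node. In both cases it contributes at most $(s\theta/N)\cdot2\theta^{-2}$. Hence the expected number of such routings $X'\subseteq G$ is at most

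$$\binom Ns\Big(2^\ell\cdot\frac{s\theta}{N}\cdot\frac{2}{\theta^2}\Big)^s\le\Big(\frac{e\,2^{\ell+1}}{\theta}\Big)^s. \tag{4}$$

The sum over $s\ge1$ is at most $1/4$. So $X$ has property 3 with probability at least $3/4$.

*Routings with the same closing links.* For $w\in W_\ell$, let $v(w)$ be the first node of its path in $Y$. Let $p_w$ count the paths of inner links in $G$ that end at $w$ and start at a node with home $\gamma(v(w))$.

Number the nodes in each layer by the paths of $Y$. The expected adjacency matrix between consecutive layers is entrywise at most $I+(\theta/N)J$, where $J$ is the all-ones matrix. The layers are independent, and

$$\Big(I+\frac\theta NJ\Big)^\ell=I+\frac{(1+\theta)^\ell-1}{N}J\le I+\frac{2^\ell k}{N}J.$$

Paths from $v(w)$ thus contribute at most $1+2^\ell$ to the expectation of $p_w$. Every other node of $W_0$ has the required home with probability $1/k$, so these nodes together contribute at most $2^\ell$. By Markov's inequality, $\sum_wp_w\le2^{\ell+4}N$ with probability at least $3/4$. In that case, at most $\prod_wp_w\le2^{(\ell+4)N}$ routings in $G$ have the closing links of $X$.

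Call a routing in $G$ *good* if it satisfies this last bound and property 3. The expected number of good routings is at least

$$\tfrac12(N!)^\ell(\theta/N)^{\ell N}\theta^{-2N}\ge\tfrac12\big(e^{-\ell}k^{1-2/\ell}\big)^N.$$

Fix $G$ and $\gamma$ with at least this many, and keep one good routing for each set of closing links that occurs among them. This loses a factor of at most $2^{(\ell+4)N}$. □

### 4.2 Locally optimal tours

Give the arcs on $M\ge2$ cities weights such that distinct arc sets have distinct total weights. A tour is *$q$-optimal* if no lighter tour can be obtained by replacing at most $q$ of its arcs.

The next lemma combines two known ideas. The first is the small rank of connectivity matrices over $\mathrm{GF}(2)$ [13], used to bound the number of optimal partial solutions as in [6]. The second is the container method, which authors in [9] apply to Hamiltonicity.

**Lemma 4** *For $1\le q\le M$, there are at most $M^{2q}$ arc sets, each of size at most $12M^2/q$, such that every $q$-optimal tour is contained in one of them.*

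*Proof* Call a set of $q$ arcs *admissible* if it lies in a $q$-optimal tour. Fix a set $A$ of $q$ tails and a set $B$ of $q$ heads. Let $\mu_1,\mu_2,\dots$ be the admissible sets with these tails and heads, in order of increasing weight. We regard them as bijections from $A$ to $B$.

Deleting $\mu_i$ from a $q$-optimal tour that contains it leaves $q$ paths, possibly single cities. They define a bijection $\rho_i:B\to A$. Adding $\mu_j$ to these paths gives a tour exactly when $\rho_i\mu_j$ is a single cycle. Let $C_{ij}$ be the indicator of this event. Then $C_{ii}=1$, and $q$-optimality gives $C_{ij}=0$ for $j<i$. So $C$ is nonsingular over $\mathrm{GF}(2)$.

Fix $v\in A$. A permutation of $A$ with $h$ cycles has $2^{h-1}$ invariant sets containing $v$. Therefore

$$C_{ij}\equiv\sum_{v\in S\subseteq A}\ \sum_{S'\subseteq B}[\rho_i(S')=S]\,[\mu_j(S)=S']\pmod 2,$$

and $C$ has rank at most $4^q$. There are thus at most $4^q$ admissible sets for each pair $A,B$. With $\kappa=11M^2/q$, the number of ordered admissible sets is at most

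$$q!\binom Mq^24^q\le\Big(\frac{4eM^2}{q}\Big)^q\le\kappa^q. \tag{5}$$

For a sequence $\sigma$ of arcs, let $\nu(\sigma)$ count the ordered admissible sets that begin with $\sigma$. If $\sigma$ has fewer than $q$ arcs and $\nu(\sigma)>0$, let $E(\sigma)$ consist of the arcs of $\sigma$ and all arcs $e$ with $\nu(\sigma e)\ge\nu(\sigma)/\kappa$. There are at most $M^{2q}$ such sets, each of size at most $q+\kappa\le12M^2/q$.

Suppose that a $q$-optimal tour $Z$ lies in none of them. Start with the empty sequence and repeatedly append an arc of $Z\setminus E(\sigma)$. The value $\nu(\sigma)$ stays positive, since $\sigma$ consists of distinct arcs of $Z$. It also drops by a factor greater than $\kappa$ at each step. After $q$ steps, this contradicts (5). □

### 4.3 The lower bound

**Proposition 2** *For every $\varepsilon>0$, there are constants $a>0$ and $n_0$ with the following property. If $\min\{u,n\}\ge n_0$, then every linear transformation of $P$ or $Q$ with at most $2^u$ instances has an instance with at least*

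$$a\,\frac{u\,\min\{u,n\}^{1/2-\varepsilon}}{\sqrt{\log u}}$$

*cities.*

*Proof* Choose $\ell\ge\max\{4,5/(2\varepsilon)\}$, and take $F=F(G,\gamma)$ and $\mathcal X$ from Lemma 3. By Lemma 2, the transformation restricts to a transformation of $F$. Each member of $\mathcal X$ is a vertex of $F$, and hence the image of a tour. Since $u\le(2\ell+3)N$, the tours of a single instance $(\mathcal B,\phi)$ cover a family $\mathcal X_1\subseteq\mathcal X$ of size at least $2^{-(2\ell+3)N}|\mathcal X|$. Let $M$ be the number of cities of this instance. We may assume $M\le N^2$, since otherwise the claim holds.

We first pass to a spread subfamily, as in [1]. Choose a set $L$ of links that maximizes

$$2^{|L|}\,\big|\{X\in\mathcal X_1:L\subseteq X\}\big|,$$

and let $\mathcal X_2$ consist of the members of $\mathcal X_1$ that contain $L$. Since $|L|\le(\ell+1)N$, we have

$$|\mathcal X_2|\ge(a_2k^{1-2/\ell})^N. \tag{6}$$

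By maximality, every set $S$ of links disjoint from $L$ satisfies

$$\big|\{X\in\mathcal X_2:S\subseteq X\}\big|\le2^{-|S|}|\mathcal X_2|. \tag{7}$$

Let $F'$ be the face of $F$ on which all links of $L$ are used. Its preimage $\mathcal B'$ in $\mathcal B$ is a face of $\mathcal A_M$. Choose arc weights for which every tour in $\mathcal B'$ is lighter than every tour outside it. After a small perturbation, distinct arc sets have distinct weights. For $X\in\mathcal X_2$, let $Z_X$ be the lightest tour in $\mathcal B'$ with $\phi(Z_X)=X$.

Set $q=\lfloor s_0/(9\log N)\rfloor\ge1$. Since $M!\ge|\mathcal X_2|\ge2^N>N^q\ge q!$, we have $q\le M$. We claim that $Z_X$ is $q$-optimal for at least half of the members $X$ of $\mathcal X_2$.

Suppose that a lighter tour $Z'$ is obtained from $Z_X$ by replacing at most $q$ arcs. Then $Z'\in\mathcal B'$, and $\phi(Z')\ne X$ by the choice of $Z_X$. Thus $\phi(Z')$ is a convex combination of routings in $G$ that contain $L$, and one of positive weight differs from $X$. Let $S$ be the set of coordinates in which $\phi(Z')-\phi(Z_X)$ is negative. Then $S\subseteq X\setminus L$, and $|S|>s_0$ by property 3 of Lemma 3.

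Because $\phi$ is affine, $S$ depends only on the arcs removed and the arcs added. Hence at most $M^{4q}\le N^{8q}$ sets $S$ can arise, over all $X$. By (7), the fraction of $\mathcal X_2$ that contains one of them is at most

$$N^{8q}\,2^{-s_0}\le2^{-s_0/9}\le\tfrac12.$$

This proves the claim.

We now apply Lemma 4, noting that $M^{2q}\le2^N$. By (6), a single set of at most $m=\lfloor12M^2/q\rfloor$ arcs contains the tours $Z_X$ of at least $(a_3k^{1-2/\ell})^N$ routings. These routings lie in an affine space of dimension at most $m$, and so do their projections onto the closing links.

By property 2 of Lemma 3, the projections are distinct 0–1 vectors, each with $N$ ones. The points of an affine space of dimension at most $m$ are determined by some fixed set of at most $m$ coordinates. Consequently,

$$(a_3k^{1-2/\ell})^N\le\sum_{j\le N}\binom mj\le\binom{m+N}{N}\le\Big(\frac{e(m+N)}{N}\Big)^N.$$

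Since $k$ is large, $m\ge a_4Nk^{1-2/\ell}$. Therefore

$$M^2\ge\frac{mq}{12}\ge a_5\,\frac{N^2k^{1-5/\ell}}{\log N}.$$

The proposition follows from $N\ge u/(2\ell+3)$ and $k\ge\min\{u,n\}/(2\ell+3)$. □

Propositions 1 and 2 together determine the exponent.

**Corollary 1** *If $n=\Theta(u)$, the least number of cities in a linear transformation of $P$ is between $u^{3/2-o(1)}$ and $O(u^{3/2})$. The same holds for $Q$.*

*Remark 1* One could weaken (1) and require only that $\phi(\mathcal B)$ and $P$ have the same optimal value for every non-negative cost vector. The lower bound still holds. The two polytopes then have the same sum with the non-negative orthant, so every strictly positive objective has the same minimizers over both. The face in Lemma 2 is such a set of minimizers. To see this, minimize with rapidly decreasing positive weights the following three quantities:

- the sum of the variables required to be zero,
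- the number of non-forced edge ends at customers,
- the sum of all variables, which is constant on the face.

Hence $F$ is still the image of a face of $\mathcal B$, which is all that the proof uses.

## 5 Exact Algorithm

The lower bound concerns linear transformations that are valid for all costs. In this section, we allow minima of costs to be computed in advance, and we assume that

$$c_{ij}\le c_{ir}+c_{rj}\qquad\text{for all distinct } i,j\in T \text{ and all } r\in D. \tag{8}$$

The assignment costs remain arbitrary. We enumerate the centers of the large stars, an idea also used for $k$-median in [8].

**Proposition 3** *Suppose that (8) holds, and let $K\ge1$ be an integer. The MDRSP reduces to at most $(eK)^{u/K}$ asymmetric TSP instances with $O(Ku)$ cities each, for any number of depots. Each instance is constructed in time polynomial in $K$ and the input size.*

*Proof* Let $w_{ij}=\min_{r\in D}(c_{ri}+c_{jr})$ for $i,j\in T$, including $i=j$. We ignore the constant cost of assigning depots to themselves. For each $H\subseteq T$ with $|H|\le u/K$, we apply Lemma 1 to two stages. Arcs with no stated cost have cost zero.

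The *routing stage* has three nodes for each customer $i$. Node $i$ is labeled $z_i$, and nodes $i^-,i^+$ share a second label. There are arcs $i^-\to i$, arcs $i\to j$ of cost $c_{ij}$, and arcs $j\to i^+$ of cost $w_{ij}$. The source and every $i^+$ have arcs to the sink and to every $j^-$. We add $d_{ii}$ to the cost of each arc entering $i$.

The *assignment stage* has, for each customer $i$, a node $\hat i$, a node $o_i$ and $K$ *ports*, all with their own labels. Node $\hat i$ has an arc of cost $d_{ij}$ to each port of each $j\ne i$. It also has an arc of cost $\min_{j\in H\cup D}d_{ij}$ to $o_i$. The source, the ports and the nodes $o_i$ have arcs to the sink and to every $\hat j$.

The formula states that the label of $\hat i$ is the negation of $z_i$, that the label of each port of $j$ implies $z_j$, and that $z_j$ holds for $j\in H$. The resulting digraph has $O(Ku)$ nodes.

Given a solution, let $H$ be the set of customers to which more than $K$ other customers are assigned. Then $|H|\le u/K$. Traverse each ring with first customer $i$ from $i^-$ to $i^+$. Use the nodes $o_i$ for assignments to $H\cup D$, and ports for the other assignments. This gives a tour of no greater cost.

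Conversely, a tour divides the customers with $z_i$ true into paths. If a path ends with the arc $j\to i^+$, connect $j$ to $i$. The first customer of each path receives exactly one connection, so the paths are joined into cycles. On each cycle, route one connection through a depot attaining $w_{ij}$, and replace the others by direct edges. By (8), this gives rings of no greater cost. The assignment stage assigns every other customer to a visited customer or a depot. Hence the cheapest tour over all instances yields an optimal solution. □

Theorem 1.1 of the preprint [18], which rests on a recent subexponential counting algorithm, states the following. The asymmetric TSP on $M$ cities, with rational costs of total bit length $B$, has a randomized algorithm with running time $2^{O(M\log\log M/(\log M)^{1/8})}B^{O(1)}$. On feasible inputs it always returns a tour, which is optimal with probability at least $2/3$.

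**Corollary 2** *Given the algorithm of [18], an MDRSP instance with rational costs satisfying (8) can be solved with probability at least $2/3$ in time $2^{O(u\log\log u/(\log u)^{1/16})}$ times a polynomial in the input size.*

*Proof* Apply Prop. 3 with $K=\lceil(\log u)^{1/16}\rceil$. Both the number of instances and the time for each satisfy the stated bound. Every returned tour gives a feasible solution, so only the call on one best instance has to succeed. □

## 6 Conclusion

In this paper, we have bounded the size of linear transformations from the MDRSP to the TSP. When the number of depots is proportional to the number of customers, the optimal exponent is $3/2$. The obstruction is already present in the MDTSP polytope, and it comes from the requirement that each route return to its own depot. Under the triangle inequality, a nonlinear reduction avoids it and transfers subexponential TSP algorithms to the MDRSP.

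Our bounds do not match when there are far fewer depots than customers. In particular, we do not know whether the single depot polytope has a linear transformation with $O(u)$ cities. Future work can also address whether the MDRSP with arbitrary routing costs and many depots is solvable in subexponential time, which Prop. 2 does not rule out.

## A Appendix

*Proof of Lemma 1* For each variable, create a source, a sink and a row of nodes of the form

$$\text{end},\ \text{spacer},\ \text{pair},\ \text{spacer},\ \dots,\ \text{pair},\ \text{spacer},\ \text{end}.$$

There is one pair of nodes for each occurrence of the variable in a clause or as a label. Join consecutive nodes in both directions. Add arcs from the source to both ends and from both ends to the sink. Traversal from left to right will mean that the variable is true. Arrange these blocks and the stages in a cyclic order, and join each sink to the next source.

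Add a node for each clause $C$. For each occurrence in $C$, name its pair $p,p'$ so that $p$ comes first in the direction that satisfies the literal, and add the detour $p\to C\to p'$. For each internal stage node $v$, name its pair so that $p$ comes first in the false direction. Add the detour $p\to v\to p'$ and delete the arc $p\to p'$. The digraph has $O(|\Phi|+s)$ nodes.

A tour joins each spacer to both of its neighbors. Each node of a pair therefore has exactly one further tour arc. Either the two nodes are joined to each other, or both arcs of their detour are used. It follows that each row is traversed from one end to the other, which defines a truth assignment.

Every clause node is visited on a detour, so this assignment satisfies $\Phi$. An internal stage node is visited on a detour exactly when its label is false. Otherwise, both of its tour arcs are stage arcs. Since a tour has no subtours, the arcs used in each stage form one source–sink path through exactly the nodes with true labels.

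Conversely, take a configuration. Traverse the rows according to its assignment and the stages along its paths. Use the detours of all internal nodes with false labels, and the detour of one true literal in each clause. This is a tour. □
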